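# Shannon Sampling with Noise from Markov's Inequality

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

This paper gives a short proof of the generalized Shannon sampling theorem of Smale and Zhou [5, Theorem 1]. That theorem bounds the error of least squares reconstruction from noisy point values, outside an event whose probability $\delta$ has exponential form.

The original proof passes through a weighted version of Bennett's inequality [3], which is derived from moment generating functions. Our point is that no concentration inequality is needed. The squared error is bounded by a constant, and below that constant Markov's inequality is stronger than the exponential estimate. What remains is the normal equation and one variance computation.

The short argument also proves more. With every constant unchanged, $\delta$ improves to $\delta^2$, and the exponent $2$ is best possible. The noise need only be uncorrelated rather than independent. The weighted and regularized theorem [5, Theorem 4] improves in the same way.

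The closest earlier work is [5] itself. The uniform bound and the bound on the mean that we use both occur there, and Markov's inequality is mentioned there as giving a different estimate. What we add is that these facts already imply the theorem. We know of no earlier proof along this line. Everything needed is proved below.

## §2. A Motivating Example

The mechanism can be seen when only one sample is noisy.

**Example 1** (one unreliable sample). *Let $f^*\in L^2(\mathbb R)$ be band-limited to $[-\pi,\pi]$, and let $\phi(x)=\sin(\pi x)/(\pi x)$. We observe $f^*$ exactly at the nonzero integers. At $0$ we observe $f^*(0)+\eta_0$, where $\eta_0$ takes the values $1,-1,0$ with probabilities $p/2,\ p/2,\ 1-p$. The Shannon series of the data is $f^*+\eta_0\phi$, so the squared $L^2$ error is $\xi=\eta_0^2$.*

The event $\xi>r$ is impossible for $r\ge1$. For $0<r<1$ it has probability $p$, and Markov's bound $p/r$ becomes exact as $r$ increases to $1$. The general proof separates the same two ranges.

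## §3. Sampling with Noise

We use the setting of [5]. Let $X$ be a closed subset of $\mathbb R^n$, or a complete metric space, and let $\bar t,\bar x\subset X$ be discrete. Let $K:X\times X\to\mathbb R$ be continuous and symmetric, and write $K_t=K(t,\cdot)$. Two matrices, possibly infinite, describe the problem:

$$T:=K_{\bar t,\bar t}=\big(K(s,t)\big)_{s,t\in\bar t},\qquad A:=K_{\bar x,\bar t}=\big(K(x,t)\big)_{x\in\bar x,\,t\in\bar t}.$$

Norms and inner products without a subscript are those of $\ell^2$, or the corresponding operator norms.

**Standing Hypotheses.** *The operator $T$ on $\ell^2(\bar t)$ is bounded, positive and boundedly invertible. The operator $A:\ell^2(\bar t)\to\ell^2(\bar x)$ is bounded.*

The space $\mathcal H_{K,\bar t}$ is the completion of the span of $\{K_t\}_{t\in\bar t}$ for the inner product $\langle K_s,K_t\rangle_K=K(s,t)$. Since $\langle Tc,c\rangle^{1/2}$ is equivalent to $\|c\|$, its elements are the sums $f=\sum_t c_tK_t$ with a unique $c\in\ell^2(\bar t)$. They satisfy

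$$\|f\|_K^2=\langle Tc,c\rangle,\qquad f|_{\bar x}=Ac. \tag{3.1}$$

An unknown $f^*=\sum_t a^*_tK_t\in\mathcal H_{K,\bar t}$ is observed through $y_x=f^*(x)+\eta_x$ for $x\in\bar x$. In other words, $y=Aa^*+\eta$.

**Noise Assumption.** *The random variables $\eta_x$ have mean zero and are pairwise uncorrelated. Almost surely $|\eta_x|\le M_x$, where $\mathcal B^2:=\sum_{x\in\bar x}M_x^2<\infty$.*

This includes the independent noise of [5]. Put $\sigma_x^2=E(\eta_x^2)$, let $e_x$ be the unit coordinate vectors of $\ell^2(\bar x)$, and define the **variance** of the system by

$$\sigma^2:=\sum_{x\in\bar x}\sigma_x^2\sum_{t\in\bar t}K(t,x)^2=\sum_{x\in\bar x}\sigma_x^2\|A^*e_x\|^2. \tag{3.2}$$

It is at most $\|A\|^2\mathcal B^2$.

**Definition 1** ([5]). *The data are* **rich** *if $\lambda=\lambda_{\bar x}:=\inf_{\|v\|=1}\|Av\|$ is positive.*

The reconstruction is defined by the least squares problem

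$$f_{\mathbf z}:=\arg\min_{f\in\mathcal H_{K,\bar t}}\sum_{x\in\bar x}\big(f(x)-y_x\big)^2. \tag{3.3}$$

**Theorem 1.** *Suppose that the standing hypotheses and the noise assumption hold, and that the data are rich. Then (3.3) has the unique solution*

$$f_{\mathbf z}=\sum_{t\in\bar t}(Ly)_tK_t,\qquad L=(A^*A)^{-1}A^*.$$

*For every $\varepsilon>0$,*

$$\mathrm{Prob}\big\{\|f_{\mathbf z}-f^*\|_K^2\le\kappa\sigma^2+\varepsilon\big\}\ \ge\ 1-\delta^2\ \ge\ 1-\delta,$$

*where*

$$\kappa=\frac{\|T\|}{\lambda^4},\qquad \delta=\exp\Big\{-\frac{\varepsilon\lambda^2}{2\|T\|\mathcal B^2}\log\Big(1+\frac{\varepsilon}{\kappa\sigma^2}\Big)\Big\},$$

*and $\delta$ is read as $0$ when $\sigma=0$.*

The assertion with $1-\delta$ is [5, Theorem 1]. We derive the formula for $f_{\mathbf z}$ in Section 4 and the estimate in Section 6.

## §4. The Algorithm

This step is ordinary least squares. The self-adjoint operator $A^*A$ satisfies $A^*A\ge\lambda^2I$, so it has a bounded inverse. The vector $a=Ly$ solves $A^*(Aa-y)=0$. Hence

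$$\|A(a+h)-y\|^2=\|Aa-y\|^2+\|Ah\|^2,\qquad h\in\ell^2(\bar t).$$

The last term is positive unless $h=0$. By (3.1), $\sum_ta_tK_t$ is the unique solution of (3.3).

## §5. A Probability Inequality

The following lemma takes the place of the Bennett-type inequality [5, Theorem 3].

**Lemma 1.** *Let $\mu,M>0$. If $0\le\xi\le M$ almost surely and $E(\xi)\le\mu$, then for every $\varepsilon>0$,*

$$\mathrm{Prob}\{\xi>\mu+\varepsilon\}\le\Big(1+\frac\varepsilon\mu\Big)^{-\varepsilon/M}.$$

**Proof.** If $\varepsilon\ge M$, the probability is zero. If $\varepsilon<M$, Markov's inequality bounds it by

$$\frac{\mu}{\mu+\varepsilon}=\Big(1+\frac\varepsilon\mu\Big)^{-1}\le\Big(1+\frac\varepsilon\mu\Big)^{-\varepsilon/M}.\qquad\square$$

**Remark.** *Smale and Zhou record the bound $\mu/(\mu+\varepsilon)$ in the remark after their Theorem 4, as an alternative to be preferred when $\mu$ is much smaller than $\varepsilon$. Their exponential bound is $(1+\varepsilon/\mu)^{-\varepsilon/(2M)}$. It is the smaller of the two only for $\varepsilon>2M$, where the event has probability zero.*

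## §6. Sample Error

**Proof of Theorem 1.** It remains to estimate $\xi:=\|f_{\mathbf z}-f^*\|_K^2$. The error has coefficient vector $u=Ly-a^*=L\eta$, and $\xi\le\|T\|\,\|u\|^2$ by (3.1). Taking the inner product of $A^*Au=A^*\eta$ with $u$ gives

$$\lambda^2\|u\|^2\le\|Au\|^2=\langle\eta,Au\rangle=\langle A^*\eta,u\rangle.$$

Apply the Cauchy–Schwarz inequality to each of the two inner products. Almost surely,

$$\lambda\|u\|\le\|Au\|\le\|\eta\|\le\mathcal B\qquad\text{and}\qquad\lambda^2\|u\|\le\|A^*\eta\|. \tag{6.1}$$

Since $E(\eta_x\eta_{x'})=0$ for $x\ne x'$, expanding the square gives

$$E\|A^*\eta\|^2=E\Big\|\sum_{x\in\bar x}\eta_xA^*e_x\Big\|^2=\sum_{x\in\bar x}\sigma_x^2\|A^*e_x\|^2=\sigma^2. \tag{6.2}$$

For infinite $\bar x$ this follows from the finite case by dominated convergence: only countably many $M_x$ are nonzero, and the partial sums converge to $A^*\eta$ with norms at most $\|A\|\mathcal B$.

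By (6.1) and (6.2),

$$\xi\le M:=\frac{\|T\|\mathcal B^2}{\lambda^2}\quad\text{almost surely},\qquad E(\xi)\le\mu:=\kappa\sigma^2.$$

If $\sigma=0$, then $\xi=0$ almost surely. Otherwise $\mu,M>0$, and Lemma 1 gives

$$\mathrm{Prob}\{\xi>\kappa\sigma^2+\varepsilon\}\le(1+\varepsilon/\mu)^{-\varepsilon/M}=\delta^2.\qquad\square$$

The example of Section 2 shows that no higher power of $\delta$ is possible.

**Proposition 1.** *For every $q>2$, Theorem 1 is false with $\delta^q$ in place of $\delta^2$, even for independent noise.*

**Proof.** Example 1 is the case $\bar t=\bar x=\mathbb Z$, $K(s,t)=\phi(s-t)$. Here $T=A=I$, $\kappa=\lambda=\mathcal B=1$ and $\sigma^2=p$. Take $0<p<1/2$ and $\varepsilon=1-2p$. The squared error exceeds $\kappa\sigma^2+\varepsilon=1-p$ with probability $p$, while

$$\delta=\Big(\frac p{1-p}\Big)^{(1-2p)/2}.$$

As $p\to0$ we have $\log p/\log\delta\to2$. Hence $p>\delta^q$ for small $p$. $\square$

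Concentration methods do give further information when the bound may involve other parameters of the noise. See Hsu, Kakade and Zhang [4] for subgaussian noise, with an application to least squares.

## §7. Extension to Weights and Regularization

The same argument applies to the regularized scheme of [5], which also allows data that are not rich. Let $\gamma\ge0$, and let $D_w$ be the diagonal operator of a bounded family of weights $w_x>0$. In the noise assumption, replace $\mathcal B^2<\infty$ by $\mathcal B_w^2:=\sum_xw_xM_x^2<\infty$. Define

$$f_{\mathbf z,\gamma}:=\arg\min_{f\in\mathcal H_{K,\bar t}}\Big\{\sum_{x\in\bar x}w_x\big(f(x)-y_x\big)^2+\gamma\|f\|_K^2\Big\}, \tag{7.1}$$

and let $f_{\bar x,\gamma}$ be the minimizer for $\eta=0$. Put $A_w=D_w^{1/2}A$ and $G=A_w^*A_w+\gamma T$. When $G$ is invertible, set

$$L_w=G^{-1}A_w^*,\qquad\kappa_w=\|T\|\,\|G^{-1}\|^2,\qquad\sigma_w^2=\sum_{x\in\bar x}w_x^2\sigma_x^2\sum_{t\in\bar t}K(t,x)^2.$$

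**Theorem 2.** *Suppose that the standing hypotheses and the weighted noise assumption hold, and that $G$ is invertible. Then (7.1) has a unique solution, with coefficient vector $L_wD_w^{1/2}y$. For every $\varepsilon>0$,*

$$\mathrm{Prob}\big\{\|f_{\mathbf z,\gamma}-f_{\bar x,\gamma}\|_K^2>\kappa_w\sigma_w^2+\varepsilon\big\}\le\exp\Big\{-\frac{\varepsilon}{\|TL_w\|\,\|L_w\|\,\mathcal B_w^2}\log\Big(1+\frac{\varepsilon}{\kappa_w\sigma_w^2}\Big)\Big\},$$

*where the right side is read as $0$ when $\sigma_w=0$.*

**Proof.** The sequence $\zeta=D_w^{1/2}\eta$ satisfies the original noise assumption, with bound $\mathcal B_w$ and variances $w_x\sigma_x^2$. Let $v=D_w^{1/2}y=A_wa^*+\zeta$. In coefficients, the functional in (7.1) is $Q(c)=\|A_wc-v\|^2+\gamma\langle Tc,c\rangle$. Expanding,

$$Q(L_wv+h)=Q(L_wv)+\langle Gh,h\rangle.$$

Since $G$ is positive and invertible, $L_wv$ is the unique minimizer.

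Thus $f_{\mathbf z,\gamma}-f_{\bar x,\gamma}$ has coefficient vector $L_w\zeta$. Its squared norm $\xi=\langle TL_w\zeta,L_w\zeta\rangle$ satisfies, almost surely,

$$\xi\le M:=\|TL_w\|\,\|L_w\|\,\mathcal B_w^2\qquad\text{and}\qquad\xi\le\kappa_w\|A_w^*\zeta\|^2.$$

The computation (6.2), applied to $A_w$ and $\zeta$, gives $E(\xi)\le\mu:=\kappa_w\sigma_w^2$. If $\sigma_w=0$, then $\xi=0$ almost surely. Otherwise $A_w\ne0$ and $\mathcal B_w>0$, so $\mu,M>0$ and Lemma 1 applies. $\square$

This proves Theorems 2 and 4 of [5], with the failure probability in the latter squared.

**Remark.** *The kernel entered the proofs only through (3.1). Let $\mathcal H$ be a Hilbert space of continuous functions with an orthonormal basis $\{\phi_t\}_{t\in\bar t}$, in which sampling on $\bar x$ is given by a bounded matrix $A=(\phi_t(x))$. Taking $T=I$ in the proof of Theorem 1 gives the kernel-free result [5, Theorem 7], again with the failure probability squared.*

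For functions $f^*$ outside the reconstruction space, and for other extensions of [5] to abstract Hilbert spaces, see Antezana and Corach [2]. Frame reconstruction from noisy samples is studied by Aldroubi, Leonetti and Sun [1].
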